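\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{prop}{Proposition}
\newcommand{\g}{\mathbf{g}}

\begin{document}
\title{Dynamic Network Formation with Incomplete Information:\\ Attaining Stable Networks with a Bounded Reserve of Low-Value Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Which networks can myopic agents build when they must learn each other's value by connecting? Suppose that the expected value of a stranger covers the cost $c$ of a link. Song and van der Schaar showed that every stable network attainable under complete information is then attainable under incomplete information, as is every stable network in five special families. We give an exact answer for networks of arbitrary shape, subject to one condition. If the agents who are worth less than $c$ and are isolated in a network have total value at least $K(\delta)c$, then that network can emerge and be stable \textit{if and only if} it is pairwise stable. The constant $K(\delta)=58/(\delta^3(1-\delta))$ depends only on the decay factor $\delta$, and not on the number of agents, their types or the network. Under the same condition, every network with a single non-trivial component can emerge, stable or not. The condition cannot be dropped: for $\delta\le 10^{-4}$ the statement fails with $1/(500\delta)$ in place of $K(\delta)$. As an application, suppose that values are bounded away from zero, that some types are worth less than $c$, and that none is worth $c/(1-\delta)$ or more. Then the best attainable stable network is asymptotically efficient in large groups under incomplete information, but not under complete information.
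\end{abstract}

\section{Introduction}

Which networks can be built, one link at a time, by agents who look only at their current payoffs? Pairwise stability \cite{JW} says which networks would last if they were in place. It does not say whether they can ever be put in place. Links may support one another, so that none of them is worth forming until the others exist.

Song and van der Schaar \cite{SV} study this question under \textit{incomplete information}: agents differ in value, and an agent's value is learned only by being connected to him. Their main theorem assumes that the expected value of a stranger covers the cost $c$ of a link. It states that whatever can emerge, or emerge and be stable, under complete information can also do so under incomplete information. Their second theorem adds that a stable network can emerge if it is empty, a tree, complete, core-periphery or a wheel. For other shapes they remark that some stable networks may be out of reach.

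We replace these partial descriptions by an exact one on a large class of networks. Call an agent \textit{low-value} if his value is below $c$, and call the total value of the isolated low-value agents in a network its \textit{reserve}. Keep the assumption that the expected value of a stranger is at least $c$. Theorem \ref{main} shows that a network with reserve at least $K(\delta)c$ can emerge and be stable if and only if it is pairwise stable. It also shows that any network at all can emerge if it has this much reserve for each of its components that contains a cycle. The threshold depends only on the decay factor $\delta$ and the cost. Thus, for a given finite set of types, a \textit{fixed number} of low-value agents is enough to build a stable network of \textit{any size and shape} among the others.

The reason is that low-value agents can act as catalysts. They enter the network as strangers. While attached to an agent, they make him attractive to everyone else, and in the end they are cut off. The difficulty is to use the same catalysts again and again, since nobody links to an isolated agent who is known to be low-value. We show that a group of bounded size can instead \textit{walk} through an arbitrary network, each step being a strict myopic improvement, and leave no link behind.

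Some reserve is really needed. Theorem \ref{lower} gives, for every $\delta\le10^{-4}$, a pairwise stable network that cannot emerge although its reserve exceeds $c/(500\delta)$. Agents who end up isolated can therefore determine which networks are possible among the rest. Like the results of \cite{SV}, ours concern what happens with positive probability. They do not say which outcome is likely.

\section{Literature Review}

The payoffs are those of the connections model of Jackson and Wolinsky \cite{JW} with heterogeneous values. The dynamics come from Watts \cite{Watts}, and the sequences of myopic changes that we construct are improving paths in the sense of Jackson and Watts \cite{JWa}. Such paths can cycle; see \cite{JWa}, and Kawald and Lenzner \cite{KL} for network creation games. Our construction puts the possibility of repetition to work.

The closest paper is \cite{SV}, whose model we adopt.\footnote{Theorem and section numbers refer to the arXiv version of November 2013.} The observation that a tree can be formed entirely out of links between strangers is from the proof of its Theorem 2. The idea that links formed in ignorance can make further links worthwhile is also theirs. Zhang and Carver \cite{ZC} carry the inclusion of \cite{SV} over to heterogeneous costs and biased beliefs, and give conditions under which it is strict. Neither paper identifies the attainable stable networks of arbitrary shape.

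Other work reaches a prescribed network by changing the model. Song and van der Schaar \cite{SVf} show that patient, foresighted agents with sufficiently informative monitoring can sustain any network that gives everyone a positive payoff. Their equilibria rely on punishments, which myopic agents do not use. Dhamal and Narahari \cite{DN} let agents enter sequentially and find parameters under which particular topologies, such as stars and bipartite Tur\'an graphs, emerge. We take the parameters as given.

Auxiliary units are a familiar device outside economics. Michail and Spirakis \cite{MS} construct networks with the help of nodes that are then discarded. Akitaya et al.\ \cite{Ak} reconfigure modular robots with a constant number of mobile helper modules. Our catalysts are similar in spirit, but every change must be in the interest of the agents who make it. The welfare application uses the polarity graphs of Erd\H{o}s, R\'enyi and S\'os \cite{ERS} and Brown \cite{Brown}.

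Section 3 sets out the model, and Section 4 contains the main results. Section 5 treats Bayesian learning from the public history, and Section 6 concludes. Theorems are proved in the text, and lemmas and propositions in the Appendix.

\section{Model}

\subsection{Networks with Incomplete Information}

\subsubsection{Networks and the Agents' Types}

The set of agents is $I=\{1,\dots,N\}$. Agent $i$ has a private type $k_i$ and a \textit{value} $v_i=f(k_i)>0$. Types are independent draws from a common prior, under which the mean value $\mu=\mathbb{E}[f(x)]$ is finite. We write $\kappa$ for the type vector.

A network $\g$ is a set of undirected links $ij$. The distance between $i$ and $j$ is $d_{ij}(\g)$, and they are \textit{connected} if it is finite. Let $\Gamma(i)$ be the set of neighbors of $i$, and let $\Gamma[i]=\Gamma(i)\cup\{i\}$. An agent is a \textit{singleton} if he has no link, and is \textit{pendant at} $y$ if his only link is with $y$. A \textit{component} is a maximal connected sub-network with at least one link.

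\subsubsection{Payoff Structure}

Fix a link cost $c>0$ and a decay factor $\delta\in(0,1)$. With $\delta^\infty=0$, the payoff of $i$ is
\[
u_i(\g)=\sum_{k\ne i}\delta^{d_{ik}(\g)-1}v_k-c\,|\Gamma(i)|.
\]
The \textit{gain} of $i$ from the link $ij$, whether or not that link is present, is
\begin{equation}\label{gain}
\Delta_i(j;\g)=\sum_{k\ne i}\Big(\delta^{d_{ik}(\g+ij)-1}-\delta^{d_{ik}(\g-ij)-1}\Big)v_k .
\end{equation}
Every term in this sum is non-negative. We say that $i$ \textit{wants} $j$ if $\Delta_i(j;\g)\ge c$. As in \cite{SV}, agent $i$ is \textit{low-value} if $v_i<c$, \textit{high-value} if $(1-\delta)v_i\ge c$, and \textit{medium-value} otherwise.

\subsection{Dynamic Network Formation Game}

The network is initially empty. In each period one pair $ij$ is selected uniformly at random, and each of the two agents sees the other's component. The link $ij$ is present at the end of the period if and only if both agree to it. A myopic agent agrees exactly when his expected gain is at least $c$. This is the outcome of the stable optimistic equilibrium of \cite{SV}.

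Beliefs follow the \textit{simple updating rule}. Two agents who have ever been connected know each other's type. Otherwise they are \textit{strangers}, and each holds the prior about the other. An expected gain is thus computed from \eqref{gain}, with $\mu$ in place of the value of every stranger. Under \textit{complete information} all types are known from the start.

If $\mu<c$, no link ever forms under incomplete information. We are therefore interested in the case $\mu\ge c$, in which two strangers link whenever they are selected.

\section{Analysis}

\subsection{Stable Networks}

A network \textit{can emerge} if some finite sequence of selections, called a \textit{selection path}, produces it. It \textit{can emerge and be stable} if some selection path produces it and no later selections can change it. Under incomplete information these two sets of networks are denoted $G_{IC}(\kappa)$ and $G^*_{IC}(\kappa)$. Under complete information they are $G_C(\kappa)$ and $G^*_C(\kappa)$.

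\begin{defn}
A network is pairwise stable if the pairs of agents who want each other are exactly the linked pairs. The set of pairwise stable networks is $P(\kappa)$.
\end{defn}

This is the notion of \cite{JW}, with ties resolved in favor of linking. It involves neither beliefs nor dynamics.

\begin{lem}\label{basic}
For any $\kappa$:
\begin{enumerate}
\item A pairwise stable network has at most one component. If it is non-empty, all its singletons are low-value. If it is empty, at most one agent is not low-value.
\item Every network in $G^*_C(\kappa)$ is pairwise stable and has all low-value agents as singletons.
\item If $\mu\ge c$, then $G^*_{IC}(\kappa)\subseteq P(\kappa)$.
\end{enumerate}
\end{lem}

\begin{proof}
See Appendix.
\end{proof}

\subsection{Moving Low-Value Agents through a Network}

In this subsection all gains are true gains. A \textit{move} either adds a link between two agents who want each other, or deletes a link $ij$ such that $i$ does not want $j$. In the second case we say that $i$ \textit{cuts} $j$.

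The first step is to make agents of a convenient value out of low-value agents. Consider a star with center $t$ and set of leaves $L$, where the leaves have no other links and are never selected. For any agent outside the star, each leaf is exactly one step farther away than $t$. For $t$ himself, the distances to the leaves never change. Hence the gains of the remaining agents are the same as if the leaves were removed and $t$ had the value $w_t=v_t+\delta\sum_{\ell\in L}v_\ell$.

\begin{defn}
A unit is such a star of low-value agents with
\begin{equation}\label{window}
\frac{c}{1-\delta^2}<w_t<\frac{c}{1-\delta}.
\end{equation}
\end{defn}

\begin{lem}\label{units}
A set of low-value agents with total value at least $Uc/(\delta(1-\delta))$, where $U$ is a positive integer, contains the members of $U$ disjoint units.
\end{lem}

\begin{proof}
See Appendix.
\end{proof}

From now on a unit is treated as a \textit{single agent} $t$ of value $w_t$, and its leaves are ignored when we speak of neighbors. Put $b=\lceil 2/\delta^2\rceil$. The next three rules hold whatever the rest of the network looks like.

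\begin{lem}\label{rules}
Let $k$ and $t$ be distinct agents in a network $\g$.
\begin{itemize}
\item[(A)] Suppose that $t$ is a unit, and that either $t$ or some unit linked to $t$ is at distance at least $3$ from $k$ in $\g-kt$. Then $k$ wants $t$.
\item[(B)] Suppose that there are $b$ units, each of which is at distance at most $3$ from $k$ in $\g+kt$ and strictly farther from $k$ in $\g-kt$. Then $k$ wants $t$. In particular, an agent with $b$ pendant units is wanted by every agent not linked to him.
\item[(C)] Suppose that $t$ is a unit linked to $k$, and that every member of $\Gamma[t]$ is within distance $2$ of $k$ in $\g-kt$. Then $k$ does not want $t$. In particular, this holds if $\Gamma[t]\subseteq\Gamma[y]$ for some $y\notin\{k,t\}$.
\end{itemize}
\end{lem}

\begin{proof}
See Appendix.
\end{proof}

A \textit{station} at an agent $y$ consists of two units $x_1,x_2$, called \textit{arms}, which are linked to $y$ but not to each other and have at least two pendant units each. Relative to a station, a unit is
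\begin{itemize}
\item \textit{inner} if it is linked to $y$, is not an arm, and is not linked to an arm;
\item \textit{outer} if it is linked to an arm, lies outside $\Gamma[y]$, and has all its neighbors in $\Gamma(y)$.
\end{itemize}
A station can rearrange the units around it and then return to its original form.

\begin{lem}\label{station}
Suppose that there is a station at $y$.
\begin{enumerate}
\item (Release.) Let $t$ be an inner unit, each of whose neighbors is outer or lies in $\Gamma[y]$. If $t$ has $e$ outer neighbors, then $e+8$ moves delete his links to them, with no other net change.
\item (Join.) Suppose that each arm has at least three pendant units. Let $t,t'$ be unlinked inner units with $\Gamma[t]\cup\Gamma[t']\subseteq\Gamma[y]$. Then $21$ moves add the link $tt'$, with no other net change.
\end{enumerate}
\end{lem}

\begin{proof}
See Appendix.
\end{proof}

\begin{defn}
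A carrier at $y$ is a set of $2b+23$ units, not containing $y$, whose only links are the following. Two units $x_1,x_2$ are linked to $y$; seven units are pendant at $x_1$; three are pendant at $x_2$; and the other $2b+11$ are pendant at $y$.
\end{defn}

A carrier contains a station, together with enough spare units to build a copy of that station next door. The copy can then take the original apart. This gives the key lemma.

\begin{lem}\label{walk}
Let $Z$ be a carrier at $y$ in an arbitrary network, and let $y'\notin Z$ be a neighbor of $y$. Then $O(b)$ moves turn $Z$ into a carrier at $y'$, without changing any link that has both ends outside $Z$.
\end{lem}

\begin{proof}
See Appendix.
\end{proof}

Here and below the constants in $O(\cdot)$ are absolute. Nothing is assumed about the values of $y$ and $y'$ or about their other neighbors. In particular, a second carrier may be present anywhere in the network.

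\subsection{Contrast with Complete Information}

Let the \textit{reserve} $\rho(\g)$ be the total value of the low-value singletons of $\g$, and set
\[
K(\delta)=\frac{58}{\delta^3(1-\delta)}.
\]

\begin{thm}\label{main}
Assume that $\mu\ge c$. For any $\kappa$ and any network $\g$:
\begin{enumerate}
\item If exactly $r$ components of $\g$ contain a cycle and $\rho(\g)\ge rK(\delta)c$, then $\g\in G_{IC}(\kappa)$.
\item If $\rho(\g)\ge K(\delta)c$, then $\g\in G^*_{IC}(\kappa)$ if and only if $\g$ is pairwise stable.
\end{enumerate}
In both parts, a selection path of length $O(N^2/\delta^2)$ suffices.
\end{thm}

\begin{proof}
1: Two carriers contain $4b+46<8/\delta^2+50<58/\delta^2$ units. By Lemma \ref{units}, the low-value singletons of $\g$ therefore supply the members of $2r$ disjoint carriers. Call these agents \textit{catalysts}. Choose a spanning tree $T_C$ of each component $C$ of $\g$. If $C$ contains a cycle, attach two carriers to an agent of $T_C$. Let $F$ be the resulting forest, including the links inside the units.

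\textit{Forming the forest.} Select each link of $F$ once, in any order. Since $F$ has no cycle and no link is deleted in this phase, each selected pair consists of strangers. Each of them expects a gain of at least $\mu\ge c$, so the link forms. Afterwards every agent knows all the types in his own tree of $F$. From now on we select only pairs within one tree of $F$. Expected gains then equal true gains, and any move is carried out by selecting the corresponding pair.

\textit{Adding the remaining links.} Let $C$ be a component with a cycle and with $n_C$ agents. From any starting point, $T_C$ has a closed walk of length $2(n_C-1)$ that visits all its agents. Use Lemma \ref{walk} to take the first carrier along such a walk. On its first visit to each agent $i$, leave it there and take the second carrier along such a walk. Whenever the second carrier is at an agent $j$ such that $ij\in\g$ has not yet been formed, select $ij$. Both $i$ and $j$ have at least $b$ pendant units, so they want each other by rule (B), and the link forms. Moving a carrier never changes a link between agents of $C$. Hence, at the end, the links among these agents are exactly those of $C$.

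\textit{Removing the catalysts.} The catalysts now form trees hanging from the components of $\g$. Regard them again as individual agents. As long as some catalyst has a link, some catalyst $\ell$ has exactly one link. Select that link. The gain of his neighbor is $v_\ell<c$, so the link is deleted. Repeating this leaves exactly $\g$.

The first and last phases take at most $N$ periods each. The middle phase takes $O(b\sum_C n_C^2)=O(N^2/\delta^2)$ periods.

2: Necessity is Lemma \ref{basic}(3). For sufficiency, let $\g\in P(\kappa)$ be non-empty. By Lemma \ref{basic}(1) it has one component and all its singletons are low-value. Use the construction above, with one addition: in $F$, make every singleton of $\g$ who is not a catalyst pendant at an agent of the component, and remove him in the last phase. Then $F$ is a tree on all of $I$, so all types are known to everyone once $F$ has formed. The path ends at $\g$, and pairwise stability implies that no later selection changes it.

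If $\g\in P(\kappa)$ is empty, at most one agent is not low-value. Form a star on $I$ whose leaves are all low-value, and then select each of its links again. All the links are deleted and all types are known, so the same conclusion holds.
\end{proof}

To compare this with \cite{SV}, suppose that $\mu\ge c$ and that the low-value agents in the group have total value at least $K(\delta)c$. Theorem 1 of \cite{SV} gives $G^*_C(\kappa)\subseteq G^*_{IC}(\kappa)$. Lemma \ref{basic}(2) and Theorem \ref{main} give
\[
G^*_C(\kappa)\ \subseteq\ \{\g\in P(\kappa):\rho(\g)\ge K(\delta)c\}\ \subseteq\ G^*_{IC}(\kappa)\ \subseteq\ P(\kappa).
\]
The first set leaves out \textit{all} low-value agents, and is further restricted by the dynamics. The second set needs to leave out only a bounded amount of value, and is described by static inequalities alone. If low-value types have positive probability, the supposition on $\kappa$ holds almost surely for all large $N$, by the law of large numbers. For groups that do not satisfy it, the inclusion of \cite{SV} remains valid but part 2 of our theorem is silent.

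\begin{exmp}
Let $\delta=0.8$ and $\mu\ge c$, and suppose that every low-value agent has value $0.9c$. Then $b=4$, and two carriers contain $62$ units. A star of four low-value agents has $w_t=3.06c$, which satisfies \eqref{window}. By the proof of Theorem \ref{main}, every pairwise stable network with at least $248$ low-value singletons can emerge and be stable. This is so however many agents the network links, and whatever their values.
\end{exmp}

\subsection{Stable Networks That Cannot Emerge}

The next result confirms the suggestion in \cite{SV} that a stable network may be unattainable. It also shows that the threshold in Theorem \ref{main} must grow at least like $1/\delta$ as $\delta\to0$.

\begin{thm}\label{lower}
For every $c>0$ and $\delta\le10^{-4}$, there are a prior on three types with $\mu=c$, a type vector $\kappa$ and a network $\g\in P(\kappa)$ such that $\rho(\g)>c/(500\delta)$ but $\g\notin G_{IC}(\kappa)$. With the same prior, there are also a type vector and a pairwise stable network without singletons that cannot emerge.
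\end{thm}

\begin{proof}
Normalize $c=1$ and let $n=\lfloor1/(100\delta)\rfloor\ge100$. The three types are called \textit{ordinary}, \textit{hub} and \textit{spare}, and have values
\[
v_O=1+2\delta^2,\qquad v_H=1-(n-\tfrac12)\delta\ge0.99,\qquad v_S=1-\delta^2 .
\]
Since $v_H<v_S<1<v_O$, there is a prior with full support on these types and mean $1$.

Take four groups $L_1,\dots,L_4$ of $n$ ordinary agents each, and six hubs $h_A$, one for each two-element set $A\subset\{1,2,3,4\}$. Link $h_A$ to every member of $L_\alpha$ for each $\alpha\in A$, and to the hub $h_{A^c}$. This is the Petersen graph with four of its vertices replaced by $n$ copies each. It has diameter $2$ and no triangle. Add $m$ spare agents as singletons, where $0\le m<(n-10)/3$, and call the result $\g$. Note that $N\le5n$.

\textit{The network is pairwise stable.} Nobody wants a spare singleton. A missing link inside the component gives a gain of at most $(1-\delta)v_O<1$. As there is no triangle, an existing link to an ordinary agent gives a gain of at least $(1-\delta^2)v_O>1$. Finally, let $i$ be linked to $h_A$, and choose $\alpha\in A$ with $i\notin L_\alpha$. No member of $L_\alpha$ is linked to $i$, and $h_A$ is his only common neighbor with $i$. So the gain of $i$ from $h_A$ is at least
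\[
(1-\delta^2)v_H+n(\delta-\delta^2)\ \ge\ 1+\tfrac12\delta-(n+1)\delta^2\ >\ 1 .
\]

\textit{Two facts about an arbitrary state of the process.}
\begin{itemize}
\item[(i)] Let $j$ be a hub with at most $n-1$ links other than $ij$. If $i$ knows the type of $j$, then $i$ refuses the link $ij$. Indeed, all true and expected values are at most $v_O<2$, so his expected gain is at most
\[
v_H+\delta(n-1)v_O+\delta^2Nv_O\ \le\ 1-\tfrac12\delta+2n\delta^3+10n\delta^2\ <\ 1 .
\]
\item[(ii)] Let $ij$ be an existing link whose deletion would disconnect $i$ from $j$. Then $i$ wants $j$ if $j$ is ordinary, or a spare agent with another link, or a hub with at least $n$ other links. In the first case the gain is at least $v_O>1$. In the second it is at least $v_S+0.99\delta>1$. In the third, at most five neighbors of $j$ are hubs, so any $n$ of his neighbors have total value at least $n(1-\delta^2)-0.05>n-\frac12$. The gain then exceeds $v_H+\delta(n-\frac12)=1$.
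\end{itemize}

\textit{The network cannot emerge.} Partition the agents into classes of mutually connected agents, counting singletons as classes. Let $J$ be the number of classes that contain a hub or an ordinary agent, and put
\[
D=\sum_{j\text{ a hub}}\max\{0,\,n-|\Gamma(j)|\},\qquad \Phi=J-D .
\]
The empty network has $\Phi=(4n+6)-6n=6-2n$, while $\g$ has $\Phi=1$.

Deleting a link never increases $\Phi$. To see this, note that $D$ cannot fall, and that $J$ rises, by one, only if the deletion splits a class into two parts that both contain non-spare agents. In that case an endpoint who is spare has another link. By (ii), the endpoint who was refused must be a hub with at most $n-1$ other links. Hence $D$ also rises by at least one.

Adding a link never increases $J$. It lowers $D$ only if one endpoint is a hub with at most $n-1$ previous links. By (i), the two endpoints are then strangers, and so they lie in different classes. There are three cases. If the other endpoint is ordinary, $J$ and $D$ both fall by one. If he is a hub, $J$ falls by one and $D$ by at most two. If he is spare, $D$ falls by one. Thus $\Phi$ increases only when a hub links with a stranger who is a hub or a spare agent, and then by at most one.

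A given pair can link as strangers only once. The total increase in $\Phi$ along any selection path is therefore at most $15+6m$. Reaching $\g$ requires an increase of $2n-5$, which is larger because $m<(n-10)/3$.

The choice $m=0$ gives the second statement. For the first, take $m=\lfloor n/4\rfloor$. Then $m>1/(400\delta)-1\ge0.0024/\delta$, so $\rho(\g)=m(1-\delta^2)>1/(500\delta)$.
\end{proof}

By Theorem \ref{main}, this same network can emerge and be stable once enough spare agents are added. The spare agents are singletons in the final network in either case, so their role cannot be seen from its links.

\subsection{Social Welfare}

Social welfare is the sum of the agents' payoffs. Let $W_C(\kappa)$ and $W_{IC}(\kappa)$ be its maxima over $G^*_C(\kappa)$ and $G^*_{IC}(\kappa)$, and let $W^*(\kappa)$ be its maximum over all networks. Theorem \ref{main} lets us bound $W_{IC}$ from below by exhibiting a pairwise stable network with enough reserve, without describing how it forms.

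\begin{prop}\label{welfare}
Fix $\delta$, $c$ and a prior with $\mu\ge c$. Assume that values are bounded below by some $a>0$ and that an agent is low-value with probability $p>0$. Draw an infinite sequence of types, and let $\kappa$ consist of the first $N$. Almost surely, as $N\to\infty$:
\begin{enumerate}
\item $G^*_{IC}(\kappa)$ contains a network in which $N-o(N)$ agents are within distance $2$ of one another. In particular, $G^*_{IC}(\kappa)\ne G^*_C(\kappa)$ for all large $N$.
\item If high-value types have probability zero, then
\[
\frac{W_{IC}(\kappa)}{W^*(\kappa)}\to1,\qquad\text{while}\qquad\limsup\frac{W_C(\kappa)}{W^*(\kappa)}\le1-p .
\]
\end{enumerate}
\end{prop}

\begin{proof}
See Appendix.
\end{proof}

Proposition 3 of \cite{SV} gives $W_C<W_{IC}$ in certain cases, such as when $\delta$ is close to $1$. Under the assumptions of part 2, the gap is a constant fraction of the first best for \textit{every} fixed $\delta$, and the best outcome under incomplete information loses only a vanishing fraction.

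\section{Alternative Updating Rules}

Section 5 of \cite{SV} considers \textit{Bayesian learning by formation history}. Under this rule, agents still learn the types of those to whom they are connected. In addition, they observe every selected pair and every resulting network, and they update by Bayes' rule. Deleted links are then bad news and can deter later links. For this rule, \cite{SV} asserts its inclusion for networks in the five special families. Our construction needs no restriction on shape.

\begin{prop}\label{bayes}
Assume that $\mu\ge c$. Part 1 of Theorem \ref{main} and the ``if'' statement of part 2 remain true under Bayesian learning by formation history, with the same selection paths.
\end{prop}

\begin{proof}
See Appendix.
\end{proof}

Ignorance is used only while the initial forest forms, and during that time there is no news for outsiders to observe.

\section{Conclusion and Future Research}

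When strangers are worth linking to, and a network leaves low-value agents of total value at least $K(\delta)c$ isolated, the formation process imposes no restriction on that network beyond pairwise stability. The required reserve does not grow with the group, because the same agents can be moved through the network and used for every link.

Several questions remain open. For small $\delta$, the smallest valid threshold lies between orders $\delta^{-1}$ and $\delta^{-3}$, and we have not determined it. We have also not characterized the attainable networks with a small reserve. In particular, we do not know whether the reserve can be dispensed with when $\delta$, $c$ and a finite type set are fixed and $N$ is large. Finally, our selection paths are very special, and the distribution of outcomes under random selection is a separate problem.

\appendix
\section*{APPENDIX}

\begin{proof}[Proof of Lemma \ref{basic}]
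1: Let $\g\in P(\kappa)$ and $ij\in\g$. In \eqref{gain}, the term of $k$ is non-zero only if $d_{ik}(\g)=1+d_{jk}(\g)$. Hence
\[
c\le\Delta_i(j;\g)\le\sum_{k\in I}\delta^{d_{jk}(\g)}v_k .
\]
The right side is the gain from $j$ of any agent who is not connected to $j$. So an agent who has a link is wanted by everyone outside his component. A singleton is wanted by others exactly when he is not low-value. Since no two unlinked agents want each other, the three assertions follow.

2: With all types known, a network that no selection changes is pairwise stable. A low-value singleton is never wanted, so he never obtains a first link.

3: Two strangers would link if selected. A stable state therefore has no strangers, and its network is pairwise stable.
\end{proof}

\begin{proof}[Proof of Lemma \ref{units}]
Take any agent as the center, and add leaves one at a time until $w_t>c/(1-\delta^2)$. The center alone is below this bound, and each leaf adds less than $\delta c$. So at the stopping point
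\[
w_t<\frac{c}{1-\delta^2}+\frac{\delta c}{1-\delta^2}=\frac{c}{1-\delta}.
\]
The total value of the members of any star is at most $w_t/\delta$. This has two consequences. First, the procedure stops whenever the available total value is at least $c/(\delta(1-\delta))$, since using all of it would give $w_t\ge c/(1-\delta)$. Second, the procedure uses a total value of less than $c/(\delta(1-\delta))$. It can therefore be carried out $U$ times.
\end{proof}

\begin{proof}[Proof of Lemma \ref{rules}]
(A): If $t$ is at distance at least $3$, the gain is at least $(1-\delta^2)w_t>c$. If a unit $u$ linked to $t$ is at distance at least $3$, the gain is at least
\[
(1-\delta)w_t+(\delta-\delta^2)w_u>(1-\delta)(1+\delta)\frac{c}{1-\delta^2}=c .
\]

(B): Each of the $b$ units contributes more than $\delta^2(1-\delta)c/(1-\delta^2)>\delta^2c/2$, and $b\delta^2/2\ge1$. If $t$ has $b$ pendant units and $k$ is not linked to $t$, the link reduces their distance from $k$ from at least $3$ to $2$.

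(C): Consider a shortest path from $k$ that begins $k,t,t'$. Its first two links can be replaced by a path of length at most $2$ that avoids $kt$. Deleting $kt$ therefore changes only the distance from $k$ to $t$, from $1$ to $2$. The gain is $(1-\delta)w_t<c$. If $\Gamma[t]\subseteq\Gamma[y]$ with $y\notin\{k,t\}$, then $k$ is linked to $y$, and he reaches all of $\Gamma[t]$ within two steps through $y$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{station}]
1: For $s=1,2$, let $u_s$ and $z_s$ be distinct units pendant at $x_s$. Make the following moves.
\begin{itemize}
\item[a.] Add $tu_1$ and $tu_2$. The only neighbor of $u_s$ is $x_s$, who is not linked to $t$. So $t$ and $u_s$ are at distance at least $3$ and want each other by (A). The units $u_1,u_2$ are outer after these additions.
\item[b.] Add $tx_1$ and then $tx_2$. Before $tx_s$ is added, $z_s$ is at distance at least $3$ from $t$, so $t$ wants $x_s$ by (A). The neighbors of $u_{3-s}$ are $x_{3-s}$ and $t$, and neither is linked to $x_s$. So $u_{3-s}$ is at distance at least $3$ from $x_s$, and $x_s$ wants $t$ by (A).
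\item[c.] Let $t$ cut each of his $e+2$ outer neighbors $u$ in turn. Without the link $tu$, he reaches $u$ in two steps through an arm. He reaches every neighbor of $u$ within two steps through $y$. Thus (C) applies.
\item[d.] Now $\Gamma[t]\subseteq\Gamma[y]$, so $x_1$ and $x_2$ cut $t$ by (C).
\end{itemize}
These $e+8$ moves have the stated net effect.

2: Let $u_s$ be pendant at $x_s$. Add $tu_1$ and $t'u_2$ as in step a. The neighbors of $u_2$ are now $x_2$ and $t'$, and neither is linked to $t$. Hence $t$ wants $t'$ by (A). Symmetrically $t'$ wants $t$, so we may add $tt'$. Each arm still has two pendant units. Also, $t$ and $t'$ are inner, and each has exactly one neighbor outside $\Gamma[y]$, which is outer. Releasing $t$ and then $t'$ deletes $tu_1$ and $t'u_2$. The total is $3+9+9=21$ moves.
\end{proof}

\begin{proof}[Proof of Lemma \ref{walk}]
The arms $x_1,x_2$ of the carrier form a station at $y$. Divide the $2b+11$ units of $Z$ that are pendant at $y$ into three units $x_0,z_0,\pi$, a set $R$ of $b$ units, and a set $Q$ of $b+8$ units.

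\textit{Step 1: making $y'$ attractive.} Use Join at $y$ to add $x_0z_0$, $x_0\pi$, and both $x_0u$ and $\pi u$ for every $u\in R$. Join applies each time, because all these units are inner and have their neighbors in $\Gamma[y]$.

Every $t\in\{z_0,\pi\}\cup R$ now satisfies $\Gamma[t]\subseteq\Gamma[x_0]$, so $y$ cuts each of them by (C). Next, every $u\in R$ has $\Gamma[u]=\{u,x_0,\pi\}\subseteq\Gamma[\pi]$, so $x_0$ cuts each of them by (C). At this point $y,x_0,\pi$ is a path, $z_0$ is pendant at $x_0$, and the units of $R$ are pendant at $\pi$.

Add $uy'$ for each $u\in R$ in turn. Before this addition, the only neighbor of $u$ is $\pi$, who is linked to neither $y$ nor $y'$. So $u$ is at distance at least $3$ from both $y$ and $y'$. By (A), $y'$ wants $u$. The new link reduces the distance from $u$ to each unit of $Q$ from at least $4$ to $3$, along the path through $y'$ and $y$. By (B), $u$ wants $y'$. Afterwards $\Gamma(u)=\{\pi,y'\}$ for every $u\in R$.

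\textit{Step 2: building a station at $y'$.} Choose eight units of $Q$: two new arms $x_1',x_2'$, and three followers for each. Use Join at $y$ to link each new arm to its three followers.

Now treat each $t\in Q$ in turn, as follows. Take a unit $z$ pendant at $x_1$, and add $tz$ by (A). The neighbors of $z$ are then $x_1$ and $t$, and neither is linked to $y'$, so $y'$ wants $t$ by (A). The link $ty'$ would reduce the distance from $t$ to each unit of $R$ from at least $3$ to $2$, so $t$ wants $y'$ by (B). Add $ty'$. Since $y'\in\Gamma(y)$, the only neighbor of $t$ outside $\Gamma[y]$ is the outer unit $z$. Use Release at $y$ to delete $tz$.

When all of $Q$ has been treated, every $t\in Q$ satisfies $\Gamma[t]\subseteq Q\cup\{y,y'\}\subseteq\Gamma[y']$. So $y$ cuts every unit of $Q$ by (C). Each follower $t$ of $x_s'$ then has $\Gamma[t]=\{t,x_s',y'\}\subseteq\Gamma[x_s']$, so $y'$ cuts the six followers by (C).

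There is now a station at $y'$, whose arms have three pendant units each. The other $b$ units of $Q$ are pendant at $y'$, and they stay so. By (B), from now on every agent not linked to $y'$ wants $y'$.

\textit{Step 3: linking the old station to $y'$.} For $s=1,2$, fix one unit $z_s$ pendant at $x_s$. Let $E$ be the set of the other eight units pendant at $x_1$ or $x_2$. As $y'$ is linked to neither old arm, each unit of $E$ is at distance at least $3$ from $y'$, and $y'$ wants it by (A). Link all of $E$ to $y'$.

Next add $y'x_s$ for $s=0,1,2$. Here $y'$ wants $x_s$ by (A), because $z_s$ is pendant at $x_s$ and is therefore at distance at least $3$ from $y'$ before the addition.

\textit{Step 4: dismantling the old station.} Put
\[
S=\{\pi,z_0,z_1,z_2\},\qquad T=\{x_0,x_1,x_2\}\cup R .
\]
The units of $T$ are inner for the station at $y'$. The units of $S$ lie outside $\Gamma[y']$ and have all their neighbors in $T$. Since $\Gamma[x_1']$ is disjoint from $T$, each unit of $S$ is at distance at least $3$ from $x_1'$. This remains true of the other units of $S$ when some of them have been linked to $x_1'$. So, by (A), we may link all four to $x_1'$. They are then outer for the station at $y'$.

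Every neighbor of a unit of $T$ lies in $S$ or in $E\cup\{y,y'\}\subseteq\Gamma[y']$. Use Release at $y'$ on each unit of $T$. This deletes all links between $T$ and $S$. Finally, for $s=0,1,2$ we have $\Gamma[x_s]\subseteq\Gamma[y']$, so by (C) each neighbor of $x_s$ other than $y'$ cuts $x_s$.

In the resulting network, $x_1'$ has seven pendant units, namely its followers and $S$, and $x_2'$ has three. The remaining units of $Z$ are the $b+3$ units of $T$, the $8$ units of $E$ and $b$ units of $Q$. These $2b+11$ units are pendant at $y'$. Hence $Z$ is a carrier at $y'$. Every move involved a unit of $Z$, and there were $O(b)$ moves.
\end{proof}

\begin{proof}[Proof of Proposition \ref{welfare}]
By the strong law of large numbers, we may assume that the fraction of low-value agents tends to $p$ and that the average value tends to $\mu$.

1: Let $M=\lceil K(\delta)c/a\rceil$. Let $h$ be the number of high-value agents, or $1$ if there is none. Let $q$ be the largest prime with $q^2+q\le N-h-M$. Since $p>0$, we have $N-h\to\infty$. The ratio of consecutive primes tends to $1$, so the number $N-h-q^2-q$ is $o(N)$. It is also at least $M$. For large $N$ we can therefore set aside exactly this many low-value agents as singletons, which gives a reserve of at least $K(\delta)c$.

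Consider the $q^2+q+1$ one-dimensional subspaces of $\mathbb{F}_q^3$, called points, with orthogonality given by the standard bilinear form. Every point is orthogonal to $q+1$ points, possibly including itself. Two distinct points are both orthogonal to exactly one point. Place all the high-value agents at one point; if there is none, place any one remaining agent there. Place the other $q^2+q$ agents one to each other point. Link two agents if they are at the same point or at orthogonal points. Any two placed agents are then within distance $2$.

We check pairwise stability. Nobody wants a low-value singleton. If two placed agents are not linked, one of them, say $j$, is not high-value, and the other's gain is $(1-\delta)v_j<c$. Now let $ij$ be a link. If $j$ is high-value, the gain of $i$ is at least $(1-\delta)v_j\ge c$. Otherwise $j$ is alone at his point $y$, and $i$ is at a point $x\ne y$. At least $q-2$ points $z\notin\{x,y\}$ are orthogonal to $y$ but not to $x$. An agent at such a point $z$ is not linked to $i$, and $j$ is his only common neighbor with $i$. The gain of $i$ is therefore at least $(q-2)(\delta-\delta^2)a$, which exceeds $c$ for large $N$.

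By Theorem \ref{main}, this network lies in $G^*_{IC}(\kappa)$. For large $N$ it links some low-value agents, so by Lemma \ref{basic}(2) it does not lie in $G^*_C(\kappa)$.

2: Now $v_k-c<\delta v_k$ for every $k$. In any network, each agent $k$ thus contributes at most $\delta v_k$ to the payoff of another agent, net of link costs. It follows that
\[
W^*(\kappa)\le\delta N\sum_kv_k=(1+o(1))\,\delta\mu N^2 .
\]
In the network of part 1, each of the $N-o(N)$ placed agents has at most $q+1=O(\sqrt N)$ links, and receives at least $\delta v_k$ from every other placed agent $k$. Values are bounded, so welfare is at least $(1-o(1))\,\delta\mu N^2$. Hence $W_{IC}$ and $W^*$ are both asymptotic to $\delta\mu N^2$.

Under complete information only $(1-p+o(1))N$ agents can have links. The same upper bound on individual payoffs gives $W_C\le(1-p+o(1))\,\delta\mu N^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{bayes}]
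Consider the phase in which the initial forest is formed. We claim, by induction on the period, that every selected pair links whatever the type vector is. If this has been so up to the current period, the public history is the same for all type vectors. Types are independent, so each agent still holds the prior about everyone to whom he is not connected. The two agents now selected are not connected. Each therefore expects a gain of at least $\mu\ge c$ and agrees, regardless of the types he knows. This proves the claim.

Every later decision on the selection path depends only on types within the agent's own tree of the forest, and he knows these types. The path therefore produces the same networks as under the simple updating rule. In part 2 the forest is a tree on all agents, so all types are known, and the final pairwise stable network never changes.
\end{proof}

\end{document}
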